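\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}

\def\natnum{{\mathbb N}}
\def\proof{\noindent{\bf Proof.}\enspace}
\def\qed{~~\hbox{\hskip 1pt \vrule width 4pt height 8pt depth 1.5pt\hskip 1pt}}
\spnewtheorem{thm}{Theorem}{\bfseries}{\itshape}
\spnewtheorem{prop}[thm]{Proposition}{\bfseries}{\itshape}
\spnewtheorem{cor}[thm]{Corollary}{\bfseries}{\itshape}
\spnewtheorem{defn}[thm]{Definition}{\bfseries}{\rmfamily}
\spnewtheorem{rem}[thm]{Remark}{\bfseries}{\rmfamily}
\newcommand{\BCf}{$\mathit{BC^*}$}

\begin{document}

\title{A Short Proof that Approximate, Partial and \BCf\ Learning
Can Be Combined}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximate, Partial and \BCf\ Learning}
\institute{}
\maketitle

\begin{abstract}
Gao, Stephan and Zilles answered a question of Fulk and Jain by
constructing a learner which approximates every recursive function,
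identifies it partially and, from some point on, conjectures only finite
variants of it. The present note gives a shorter, self-contained proof of
their theorem. The hypotheses are those of Harrington's \BCf\ learner,
except that a fixed enumeration of the halting problem decides on how much
of the data a candidate program is tested. All three learning properties
then follow from two inequalities. The proof also shows that one infinite
set, chosen independently of the target, can serve as the set on which
almost all hypotheses are correct.
\end{abstract}

\section{Introduction}

In the model of inductive inference due to Gold \cite{Gold}, a learner
reads the values of a recursive function and has to converge to a program
for it. No learner does so for all recursive functions, but this changes
under each of three weaker criteria of success. Harrington found a learner
almost all of whose hypotheses are finite variants of the target; this
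result on \emph{\BCf\ learning} was published by Case and Smith
\cite{CS83}. Osherson, Stob and Weinstein \cite{OSW} showed that
\emph{partial learning} is always possible: exactly one index is output
infinitely often, and it is correct. Fulk and Jain \cite{FJ94} obtained an
\emph{approximate} learner, whose hypotheses are correct on ascending sets
that exhaust the natural numbers and infinitely often grow by infinitely
many elements.

Fulk and Jain asked whether such an approximate learner can also be a
\BCf\ learner. Gao, Stephan and Zilles \cite[Theorem 7]{GSZ} proved that
even all three criteria can be met together. Their proof, which appears to
be the only one so far, uses a special numbering in which exactly one
computation converges at each step, and it records when a program makes
progress on the data. Each hypothesis runs a construction in stages, moving
to smaller programs as they make progress. The learner looks ahead to the
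next progress in order to choose a starting program, and then chooses a
prefix of the data according to the history of all smaller programs.

The proof below needs neither the special numbering nor the notion of
progress, and its hypotheses involve no construction in stages. It starts
from Harrington's idea: on argument $x$, a hypothesis runs the least
program that reproduces the data within $x$ steps. This fails when the
correct program is too slow, and the failures of the successive hypotheses
might cover almost all arguments. The remedy is to test programs only below
the least number enumerated into the halting problem between the time of
the conjecture and time $x$. These numbers tend to infinity, so each wrong
program is still rejected in the end. But as the halting problem is not
recursive, they are infinitely often so small that the correct program
passes the test in time, however slow it may be.

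Besides Harrington's idea, the following is borrowed. Cutting off a
computation at a number just enumerated is familiar from Dekker's
nondeficiency stages \cite{Dekker} and the ``hat trick'' of recursion
theory, see \cite[Chapter VIII]{Soare}. Turning the least guess that recurs
infinitely often into the only output that does so is the usual strategy in
partial learning \cite{OSW}. As in \cite{GSZ}, the learner achieves this by
returning to a shortest suitable prefix of the data, and the errors of a
late hypothesis are confined to one gap of an infinite set.

\section{Preliminaries}

For background on recursion theory, see Rogers \cite{Rog}. Let
$\varphi_0,\varphi_1,\ldots$ be any acceptable numbering of the
partial-recursive functions on $\natnum=\{0,1,\ldots\}$. Recursive
functions are total. One writes $\varphi_{e,s}(y)\!\downarrow\,=z$ if
program $e$ on input $y$ halts within $s$ steps with output $z$. For
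$m\leq x$, the interval $\{m,m+1,\ldots,x\}$ is denoted by $[m,x]$, and
$f[n]$ is the string $f(0)f(1)\ldots f(n-1)$. ``Almost all'' means ``all
but finitely many''. Throughout, $a_0,a_1,a_2,\ldots$ is a fixed recursive
enumeration without repetitions of the halting problem $K$.

\section{Learning}

A \emph{learner} is a recursive function $M:\natnum^*\to\natnum$. Its
$n$-th \emph{hypothesis} on the target $f$ is $\varphi_{M(f[n])}$; other
orders of presenting the data are covered by Remark \ref{rem:variants}.
A partial function is \emph{correct at} $x$ if it is defined at $x$ and
has the value $f(x)$ there.

\begin{defn}\label{def:criteria}
Let $M$ be a learner and $f$ a recursive function.
\begin{enumerate}
\item[(i)] \cite{CS83} $M$ \emph{\BCf\ learns} $f$ if almost all of its
hypotheses on $f$ are finite variants of $f$, that is, correct at almost
all $x$.
\item[(ii)] \cite{OSW} $M$ \emph{partially learns} $f$ if exactly one
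number occurs infinitely often in $M(f[0]),M(f[1]),\ldots$ and this number
is an index of $f$.
\item[(iii)] \cite{FJ94} $M$ \emph{approximately learns} $f$ if there are
sets $S_0,S_1,\ldots$ such that
(a)~$S_0\subseteq S_1\subseteq\ldots$ and $\bigcup_n S_n=\natnum$,
(b)~$S_{n+1}-S_n$ is infinite for infinitely many $n$ and
(c)~for each $n$, the $n$-th hypothesis is correct on $S_n$.
\end{enumerate}
\end{defn}

\section{Approximate Learning of Functions}

The halting problem enters the proof through the following folklore fact.

\begin{prop}\label{prop:late}
For every recursive function $T$ there are infinitely many $s$ with
$T(a_s)\leq s$.
\end{prop}

\proof
Otherwise the recursive set $\{j:\exists s<T(j)\,[a_s=j]\}$, which is a
subset of $K$, would contain almost all elements of $K$. Then $K$ would be
recursive.~\qed

\medskip\noindent
The next theorem is the main result of \cite{GSZ}.

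\begin{thm}[Gao, Stephan and Zilles \cite{GSZ}]\label{thm:main}
There is a learner $M$ which, for every recursive function $f$,
(i) \BCf\ learns $f$, (ii) partially learns $f$ and (iii) approximately
learns $f$.
\end{thm}

\proof
Given the data $f[m]$ and a number $x\geq m$, let $c(m,x)$ be the least
$e<m$ which passes the test
\[
  \varphi_{e,x}(y)\!\downarrow\,=f(y)\quad\text{for all }
  y<\min\{m,a_m,a_{m+1},\ldots,a_x\},
\]
and let $c(m,x)=m$ if there is no such $e$. Define
\[
  h_m(x)=\begin{cases}
     f(x)                & \text{if } x<m;\\
     \varphi_{c(m,x)}(x) & \text{if } x\geq m.
  \end{cases}
\]
An index $p_m$ of $h_m$ can be computed from $f[m]$; by padding, one makes
$p_0,p_1,\ldots$ pairwise distinct. On input $f[n]$, the learner $M$
\emph{selects} the least $m\leq n$ with
\[
  c(m,x)=c(n,n)\quad\text{for all } x\in[m,n] \tag{$*$}
\]
and outputs $p_m$. Since $(*)$ is decidable from $f[n]$ and holds for
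$m=n$, the learner is recursive.

For the verification, let $d$ be the least index of the recursive function
$f$ and let $T(j)$ be the least $t$ such that program $d$ halts within $t$
steps on each $y<j$. By Proposition \ref{prop:late}, the set
\[
  G=\{s: T(a_s)\leq s\}
\]
is infinite. Choose $b\geq d$ such that each $\varphi_e$ with $e<d$ fails
to be correct at some $y<b$. As the $a_s$ are distinct, there is an
$N\geq b$ with $a_s\geq b$ for all $s\geq N$. Now, for all $m\leq x$,
\begin{align}
  c(m,x)&\geq d\quad\text{if } m\geq N; \label{eq:lower}\\
  c(m,x)&\leq d\quad\text{if } [m,x]\text{ meets } G. \label{eq:upper}
\end{align}
Indeed, if $m\geq N$ then $m\geq d$ and the test covers all $y<b$, so that
no $e<d$ passes it. If $s\in[m,x]\cap G$ then the test covers only numbers
$y<a_s$ and allows $x\geq s\geq T(a_s)$ steps, so that $d$ passes it and
$c(m,x)\leq\min\{d,m\}$.

\smallskip
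Condition (ii). Call $m$ \emph{steady} if $c(m,x)=d$ for all $x\geq m$.
By (\ref{eq:lower}) and (\ref{eq:upper}), the infinitely many $m\in G$ with
$m\geq N$ are steady. Let $k$ be the least steady number; then $h_k=f$.
Whenever $n\geq k$ and $c(n,n)=d$, the number $k$ satisfies $(*)$ and so
$M$ selects a number $m\leq k$. This happens at every steady $n$, hence
some number is selected infinitely often.

Now let $m$ be any number which is selected infinitely often. At every
sufficiently large $n$ where $m$ is selected, (\ref{eq:lower}), $(*)$ and
(\ref{eq:upper}) give
\[
  d\leq c(n,n)=c(m,n)\leq d.
\]
Thus $m\leq k$ by the preceding paragraph, and $c(m,x)=d$ for all
$x\in[m,n]$ by $(*)$. As $n$ can be arbitrarily large, $m$ is steady and
therefore $m=k$. So $p_k$, an index of $f$, is the one and only index
output infinitely often.

\smallskip
Condition (i). Every $m\neq k$ is selected only finitely often. Hence, for
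each~$r$,
\begin{equation}\label{eq:late}
  \text{almost all hypotheses are equal to $f$ or to some $h_m$ with
  $m\geq r$.}
\end{equation}
If $m\geq N$ then, by (\ref{eq:lower}) and (\ref{eq:upper}), $h_m$ can fail
to be correct only at those $x\geq m$ for which $[m,x]$ does not meet $G$.
There are only finitely many such $x$, and none of them lies in $G$. So
(\ref{eq:late}) with $r=N$ shows that almost all hypotheses are finite
variants of $f$ and are, moreover, correct on $G$.

\smallskip
Condition (iii). Let $C_n$ be the set of those $x$ at which all hypotheses
from the $n$-th onwards are correct. These sets are ascending and, as just
seen, almost all of them include $G$. Each $x$ lies in some $C_n$, by
(\ref{eq:late}) with $r=x+1$. Split $G$ into disjoint infinite sets
$G_0,G_1,\ldots$ and put $S_n=C_n-\bigcup_{i>n}G_i$. Then (a) and (c) hold,
and so does (b), since $G_{n+1}\subseteq S_{n+1}-S_n$ for almost all
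$n$.~\qed

\begin{rem}\label{rem:variants}
The theorem does not depend on two conventions made above.

First, the graph of $f$ may be presented in any order. The learner then
keeps a counter $n$, initially $0$, outputs $M(f[n])$ at each step and
afterwards increases $n$ by one if $f(n)$ has appeared. This merely repeats
each output of $M$ a finite, positive number of times, which does not
affect the verification.

Second, one may require finite variants to be total. For $x\geq m$,
redefine $h_m(x)$ as $\varphi_{c(m,z)}(x)$, where $z\geq x$ is least such
that this computation halts within $z$ steps. For $m\geq N$ one has
$c(m,z)=d$ for almost all $z$, so $h_m$ is total. The proof remains valid:
$(*)$ does not refer to $h_m$, and correctness of $h_m$ at an $x\geq m$ was
only claimed in cases where $c(m,z)=d$ for all $z\geq x$.
\end{rem}

\noindent
In \cite{GSZ}, the infinite set on which almost all hypotheses are correct
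consists of steps at which the least program for the target makes progress,
so different targets receive disjoint sets. The sets $G$ above overlap so
much that a single set works for all targets.

\begin{cor}\label{cor:uniform}
Let $M$ be the learner constructed for Theorem \ref{thm:main}. There is an
infinite set $U$ such that, for every recursive $f$, almost all hypotheses
of $M$ on $f$ are correct on all of $U$.
\end{cor}

\proof
Let $T_0,T_1,\ldots$ be a (noneffective) list of all recursive functions.
Applying Proposition \ref{prop:late} to the sums $T_0+\ldots+T_i$, one
finds $u_0<u_1<\ldots$ with $T_j(a_{u_i})\leq u_i$ whenever $j\leq i$. Let
$U=\{u_0,u_1,\ldots\}$. For a given $f$, the function $T$ in the proof of
Theorem \ref{thm:main} equals some $T_j$, and so
$U\subseteq G\cup\{u_i:i<j\}$. Almost all $C_n$ include $G$ as well as any
given finite set, hence they include $U$.~\qed

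\section{Conclusion}

This note derived the combinability of approximate, partial and \BCf\
learning of recursive functions from a single bounded search. Late
hypotheses never choose a program below the least correct one, and no
hypothesis chooses a program above it once its interval meets a certain
infinite set. The target affects that set only through a recursive time
bound, which is why the set can be replaced by one that is common to all
targets.

\end{document}
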